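\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}

\title{Smooth exact penalty functions: the optimal order of smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Huyer and Neumaier added one variable to a constrained problem in order to obtain a smooth exact penalty function that
involves no derivatives of the data. Their function, however, is singular at the solutions. We determine how much
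smoothness additional variables can provide. For problems in $n$ variables, a penalty function that has $d$ additional
variables and evaluates the data at a single point can be exact and of class $C^s$, $s \ge 1$, if and only if
$s < 1 + d/n$. In particular, one additional variable suffices for continuous differentiability on the whole space. Our
penalty function is obtained by a change of variables that does not depend on the problem, and its local and global
minimizers correspond one-to-one to those of the standard nonsmooth penalty function, without any constraint
qualification. With one more variable, the gradient method applied to it finds stationary points of the standard
penalty function.
\end{abstract}

\section{Introduction}

An exact penalty function turns a constrained problem into one unconstrained problem with the same solutions
\cite{Burke}. One would like such a function to be smooth, and to cost no more than one evaluation of the objective and
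the constraints. The classical constructions give up one of these two properties. A penalty term that depends only on
the values of the constraints must, in general, be nondifferentiable in order to be exact \cite{Bertsekas}. The smooth
exact penalty functions of Fletcher \cite{Fletcher} and of Di Pillo and Grippo \cite{DiPilloGrippo}, as well as their
recent descendants \cite{Estrin, Xiao}, contain derivatives of the data and rely on regularity of the constraints.

Huyer and Neumaier \cite{HuyerNeumaier} suggested resolving this conflict by means of an additional variable. Their idea
was developed in \cite{WangMaZhou, DolgopolikI, DolgopolikII, DolgopolikExt}. For the problem of minimizing $f(x)$
subject to $g(x) = 0$, $x \in \R^n$, the basic form of their function is
\begin{equation} \label{HN}
  f(x) + \frac{1}{\varepsilon} |g(x)|^2 + \lambda \varepsilon, \quad \varepsilon > 0.
\end{equation}
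For $\varepsilon = 0$ it equals $f(x)$ at feasible points and $+\infty$ elsewhere. Dolgopolik \cite{DolgopolikII} proved
that this function is exact if and only if $f + \sigma |g|$ is exact. But \eqref{HN} is smooth only for
$\varepsilon > 0$, while the solutions lie in the hyperplane $\varepsilon = 0$, where it is not even continuous. This
leaves open the question behind the whole approach: can additional variables make an exact penalty function smooth
\emph{everywhere}, at the cost of one evaluation of the data?

The purpose of this paper is to answer this question. We show that with $d$ additional variables one can achieve every
order of smoothness
$$
  s < 1 + \frac{d}{n},
$$
and that the order $1 + d/n$ cannot be achieved, even for strongly convex quadratic problems with one linear constraint.
Thus each additional variable is worth exactly $1/n$ of a derivative. The key is to evaluate the data not at a part of
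the vector $z \in \R^{n+d}$ of variables, but at a point $\pi(z)$, where $\pi$ is a fixed nonlinear mapping. This mapping
sends a fractal surface homeomorphically onto $\R^n$, and its derivative vanishes on that surface. We prove that a
violation of the conclusion of Sard's theorem is unavoidable here, which explains why no modification of \eqref{HN} in
the original variables is both smooth and exact. We also show that, in spite of this degeneracy, the penalty function
can be arranged so that the ordinary gradient method finds true stationary points.

Several ideas that we use are known. Nonsmoothness of particular regularizers and feasible sets is removed by
overparametrization in \cite{PoonPeyre, Kolb, LevinKileelBoumal}. There the parametrization is tailored to a nonsmooth
structure known in advance, whereas ours has to serve all constraints at once. Functions that are not constant on a
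connected set of critical points go back to Whitney \cite{Whitney}. Our surface is a relative of the snowflake
embeddings of Assouad \cite{Assouad} and of David and Toro \cite{DavidToro}, who treat codimension one for exponents
close to $1$. We need only a one-sided estimate, but we need it for a homeomorphism of the ambient space and up to the
critical exponent in every codimension. It is obtained by successive corrugations in the spirit of Kuiper \cite{Kuiper}.
The negative result rests on the H\"older version of Sard's theorem \cite{Moreira, Ferone}.

In Section~\ref{Sect_Penalty} we define the penalty function and reduce its smoothness to a property of the change of
variables. The change of variables is constructed in Section~\ref{Sect_Construction}. Section~\ref{Sect_Sharp} shows
that the order of smoothness is optimal, and Section~\ref{Sect_Gradient} deals with the gradient method.

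\section{A smooth form of standard exact penalty functions}
\label{Sect_Penalty}

Let $f \colon \R^n \to \R$ and $g \colon \R^n \to \R^l$ be given, and let $Q \subset \R^l$ be a nonempty closed set. We
consider the problem
$$
  \min f(x) \quad \text{subject to} \quad g(x) \in Q \eqno{(\mathcal{P})}
$$
and its standard penalty function $G_\sigma(x) = f(x) + \sigma \dist(g(x), Q)$, $\sigma > 0$. The distance is taken in
any fixed norm, while $|\cdot|$ is always the Euclidean norm. If $s = k + \alpha$, where $k \ge 1$ is an integer and
$0 \le \alpha < 1$, then $C^s$ is the class of $k$ times continuously differentiable mappings whose $k$-th derivative is
locally $\alpha$-H\"older. The constants $C$ and $C_j$ may change from line to line.

\begin{definition} \label{Def_Simple}
A \textit{simple penalty function} with $d \ge 0$ additional variables is a function of the form
$$
  F_\sigma(z) = \Psi_\sigma\big( z, f(\pi(z)), g(\pi(z)) \big), \quad z \in \R^{n+d},
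$$
where $\pi \colon \R^{n+d} \to \R^n$ and $\Psi_\sigma \colon \R^{n+d} \times \R \times \R^l \to \R \cup \{+\infty\}$ are
arbitrary mappings that do not depend on $f$ and $g$. It is \textit{of class} $C^s$ if $\pi \in C^s$, and
$F_\sigma \in C^s$ whenever $f, g \in C^s$. It is \textit{exact} for a given problem and a given $\sigma$ if it attains
a global minimum and $\pi$ maps the set of its global minimizers onto the set of globally optimal solutions of
$(\mathcal{P})$.
\end{definition}

Both $G_\sigma$ and \eqref{HN} are simple, with $\pi(x) = x$ and $\pi(x, \varepsilon) = x$ respectively. They are also
\textit{additive}, that is, $\Psi_\sigma(z, t, y) = t + \psi_\sigma(z, y)$. For additive functions the requirement
$\pi \in C^s$ follows from the smoothness of $F_\sigma$, as one sees by adding linear functions to $f$.

We first replace the quotient in \eqref{HN} by a Lipschitz continuous term.

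\begin{definition}
A continuous function $\omega \colon \R^l \times [0, +\infty) \to \R$ is a \textit{regularization} if
$\omega(y, 0) = \dist(y, Q)$, and for $\varepsilon > 0$ the function $\omega$ is of class $C^\infty$ and satisfies
$$
  \partial_\varepsilon \omega(y, \varepsilon) > 0, \qquad
  \| D^j \omega(y, \varepsilon) \| \le C_j \varepsilon^{1 - j} \quad \forall j \ge 1.
$$
\end{definition}

\begin{example}
For $Q = \{0\}$ and the Euclidean norm one can take
$$
  \omega(y, \varepsilon) = \sqrt{|y|^2 + \varepsilon^2}
  = \frac{|y|^2}{\varepsilon + \sqrt{|y|^2 + \varepsilon^2}} + \varepsilon,
$$
which is a close relative of \eqref{HN}. For the $\ell_1$ penalty function one sums the terms
$\sqrt{y_i^2 + \varepsilon^2}$ over the equality constraints and the terms $(y_i + \sqrt{y_i^2 + \varepsilon^2})/2$ over
the inequality constraints. For an arbitrary $Q$ one can take
$$
  \omega(y, \varepsilon) = 2 \varepsilon + \int \dist(y + \varepsilon \xi, Q) \varphi(\xi) \, d\xi,
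$$
where $\varphi$ is a $C^\infty$ probability density supported in the unit ball of the chosen norm. Indeed,
$\partial_\varepsilon \omega \ge 1$, and the first derivatives of the integral are convolutions of the bounded function
$\nabla \dist(\cdot, Q)$ with smooth compactly supported kernels of the form
$\varepsilon^{-l} \widetilde{\varphi}(\cdot / \varepsilon)$. If $Q$ is convex, all these functions are convex in $y$.
\end{example}

The following theorem is our main result.

\begin{theorem} \label{Thrm_Main}
Let $n, d \ge 1$ and $1 \le s < 1 + d/n$. There exists a homeomorphism
$H = (\pi, U) \colon \R^{n+d} \to \R^n \times \R^d$ of class $C^s$, depending only on $n$, $d$ and $s$, such that for
any problem $(\mathcal{P})$ with $f, g \in C^s$, any regularization $\omega$ and any $\sigma > 0$ the function
\begin{equation} \label{PenFunc}
  F_\sigma(z) = f(\pi(z)) + \sigma \omega\big( g(\pi(z)), |U(z)| \big)
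\end{equation}
has the following properties:
\begin{enumerate}
\item $F_\sigma$ is of class $C^s$ on the whole space $\R^{n+d}$;

\item $z$ is a point of local (global) minimum of $F_\sigma$ if and only if $U(z) = 0$ and $\pi(z)$ is a point of local
(global) minimum of $G_\sigma$, and in this case $F_\sigma(z) = G_\sigma(\pi(z))$.
\end{enumerate}
In particular, $F_\sigma$ and $G_\sigma$ are exact for the same values of $\sigma$.
\end{theorem}

Note that $F_\sigma = P \circ H$, where
\begin{equation} \label{DefP}
  P(x, u) = f(x) + \sigma \omega(g(x), |u|).
\end{equation}
The function $P$ is locally Lipschitz. Whatever the constraints are, all its singularities lie in the subspace $u = 0$.
We remove them by making $H$ sufficiently flat on the preimage of this subspace.

\begin{definition}
Let $p > 1$. A homeomorphism $H = (\pi, U)$ of $\R^{n+d}$ onto $\R^n \times \R^d$ is called \textit{$p$-flat} if it is
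differentiable with zero derivative at every point of the set $K = U^{-1}(0)$, is of class $C^\infty$ outside $K$, and
\begin{equation} \label{Flat}
  \| D^j H(z) \| \le C_j |U(z)|^{1 - j/p} \quad \text{whenever } j \ge 1, \ 0 < |U(z)| \le 1.
\end{equation}
\end{definition}

\begin{lemma} \label{Lemma_Composition}
If $H$ is $p$-flat and $1 \le s < p$, then $H \in C^s$, and both assertions of Theorem~\ref{Thrm_Main} hold for $H$.
\end{lemma}

\begin{proof}
The function $P$ is strictly increasing in $|u|$, and $P(x, 0) = G_\sigma(x)$. Hence its local (global) minimizers are
precisely the points $(x, 0)$ with $x$ a local (global) minimizer of $G_\sigma$. Since $H$ is a homeomorphism, the second
assertion follows.

Let us prove the first one. Write $F = F_\sigma$ and $s = k + \alpha$. Clearly, $F \in C^s$ outside $K$. The function
$\delta = \min\{ 1, |U|^{1/p} \}$ is continuous, and by \eqref{Flat} its gradient is bounded on the set where
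$0 < \delta < 1$. Therefore $\delta$ is Lipschitz on $\R^{n+d}$ with some constant $L > 0$. Fix a ball $B$, centred at a
point of $K$, on which $\delta \le 1/2$.

Let $z \in B \setminus K$, and put $x = \pi(z)$, $\varepsilon = |U(z)|$ and $r = \delta(z)/(2L)$. For $|\zeta| \le 1$ one
has $2^{-p} \le |U(z + r\zeta)| / \varepsilon \le 2^p$. By \eqref{Flat}, the mappings
$$
  \widetilde{\pi}(\zeta) = \frac{\pi(z + r\zeta) - x}{\varepsilon}, \qquad
  \widetilde{\varepsilon}(\zeta) = \frac{|U(z + r\zeta)|}{\varepsilon}
$$
and each of their derivatives are bounded on the unit ball, uniformly in $z$. Since $s \ge 1$ and $\varepsilon \le 1$,
the function $\widetilde{f}(\xi) = (f(x + \varepsilon \xi) - f(x)) / \varepsilon$ and the similarly defined mapping
$\widetilde{g}$ are bounded in the $C^s$ norm on every ball, uniformly in $z$. Finally, the derivatives of each positive
order of
$$
  \widetilde{\omega}(y, t) = \frac{\omega(g(x) + \varepsilon y, \varepsilon t) - \omega(g(x), \varepsilon)}{\varepsilon}
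$$
are uniformly bounded for $t \ge 2^{-p}$. Consequently, the function
$$
  \frac{F(z + r\zeta) - F(z)}{\varepsilon} = \widetilde{f}(\widetilde{\pi}(\zeta))
  + \sigma \widetilde{\omega}\big( \widetilde{g}(\widetilde{\pi}(\zeta)), \widetilde{\varepsilon}(\zeta) \big)
$$
is bounded in the $C^s$ norm on the unit ball, uniformly in $z$. Scaling back, one gets
\begin{gather}
  \| D^j F(z) \| \le C \delta(z)^{p - j}, \quad 1 \le j \le k, \label{SizeEst} \\
  \| D^k F(z') - D^k F(z) \| \le C \delta(z)^{p - s} |z' - z|^\alpha \quad \text{if } |z' - z| \le \delta(z)/(2L).
  \label{HolderEst}
\end{gather}

Let $z_0 \in K \cap B$. Since $P$ is locally Lipschitz and $DH(z_0) = 0$, one has $DF(z_0) = 0$. Suppose that $j < k$
and that $D^j F$ exists on $B$ and vanishes on $K \cap B$. Then \eqref{SizeEst} and the inequality
$\delta(z) \le L |z - z_0|$ give $D^j F(z) = o(|z - z_0|)$, so that $D^{j+1} F(z_0) = 0$. By induction, \eqref{SizeEst}
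holds on all of $B$, and $F \in C^k(B)$.

If $z, z' \in B$ are distinct and $\delta(z') \le \delta(z)$, then either \eqref{HolderEst} applies, or
$\delta(z) < 2L |z' - z|$. In the latter case \eqref{SizeEst} yields
$$
  \| D^k F(z') - D^k F(z) \| \le C |z' - z|^{p - k} \le C |z' - z|^\alpha.
$$
Thus $F \in C^s(B)$. The same argument, with a coordinate function in place of $P$, shows that $H \in C^s$.
\end{proof}

It remains to construct a $p$-flat homeomorphism for every $p \in (1, 1 + d/n)$. This is done in
Theorem~\ref{Thrm_Flat} below.

\section{Construction of the change of variables}
\label{Sect_Construction}

Fix $p \in (1, 1 + d/n)$, and denote $\Sigma = \R^n \times [-1, 1]^d$ and $\Sigma^\circ = \R^n \times (-1, 1)^d$. We
fold a thin slab like an accordion inside $\Sigma$, in such a way that it is stretched almost equally in all directions.
Then we repeat this operation at all scales.

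\subsection{Folding of a Slab}

\begin{lemma} \label{Lemma_Fold}
There exist $q > 1$, $M \ge 1$ and diffeomorphisms $S_t$ of $\R^{n+d}$, $t \in [0, 1]$, such that
\begin{enumerate}
\item the mapping $(t, z) \mapsto S_t(z) - z$ is of class $C^\infty$, it and each of its derivatives are bounded, and
$\| D S_t^{-1} \| \le M$;

\item $S_t = \Id$ outside $\Sigma^\circ$, $S_t = \Id$ for $t$ near $0$, and $S_t = S_1$ for $t$ near $1$;

\item for $E = q S_1$ and any $w \in \Sigma$, the singular values of $DE^{-1}(w)$ lie in $[q^{-1/p}, 1/2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: a planar accordion.} Let $m > 21$ be a large number and $\ell = m - 1$. Choose a $C^\infty$ function
$\theta$ on $\R$ such that $\theta(\xi + \ell) = -\theta(\xi)$, $|\theta'| \le 1/4$, and
$$
  0 \le \theta \le \frac{\pi}{2} \text{ on } [0, \ell], \quad
  \theta = 0 \text{ on } [-2, 2], \quad
  \theta = \frac{\pi}{2} \text{ on } [10, \ell - 10]
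$$
(in this formula $\pi$ is the number). For $t \in [0, 1]$, $\xi \in \R$ and $|\eta| < 1$ define
\begin{gather*}
  \gamma_t(\xi) = \int_0^\xi \big( \cos t\theta(\xi'), \sin t\theta(\xi') \big) \, d\xi', \qquad
  \nu_t(\xi) = \big( -\sin t\theta(\xi), \cos t\theta(\xi) \big), \\
  b_t(\xi, \eta) = \gamma_t(\xi) + \eta \nu_t(\xi).
\end{gather*}
Since $\partial_\xi b_t = (1 - t \eta \theta') \gamma_t'$ and $\partial_\eta b_t = \nu_t$, the singular values of $Db_t$
lie in $[3/4, 5/4]$. The second coordinate of $\gamma_t$ is $2\ell$-periodic and takes values in $[0, \ell]$. Hence
$b_t$ maps $\R \times (-1, 1)$ into $\R \times (-m, m)$.

Let us check that $b_t$ is injective. Otherwise $b_t(\xi, \eta) = b_t(\xi', \eta')$ with $\xi < \xi'$, that is,
\begin{equation} \label{Collision}
  \gamma_t(\xi') - \gamma_t(\xi) = \eta \nu_t(\xi) - \eta' \nu_t(\xi').
\end{equation}
The norm of this vector is less than $2$. As the first coordinate of $\gamma_t'$ is nonnegative, $[\xi, \xi']$ contains
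no interval of length $4$ on which $\theta = 0$. So $\theta$ does not change sign on $[\xi, \xi']$, the vectors
$\gamma_t'$ stay in one closed quadrant, and $\xi' - \xi < 2\sqrt{2} < 3$. Taking the inner product of \eqref{Collision}
with $\gamma_t'(\xi)$ and using $|\theta'| \le 1/4$, one gets $(\xi' - \xi) \cos(3/4) \le (\xi' - \xi)/4$, which is
false.

Let $\kappa_t$ be the mean value of $\cos t\theta$ over a period, and let $\kappa = \kappa_1$. Then
$0 < \kappa \le \kappa_t \le 1$ and $\kappa \le 20/\ell$. Put $a_t = \diag(\kappa / \kappa_t, 1) \, b_t$. These mappings
embed $\R \times (-1, 1)$ into $\R \times (-m, m)$. One has $a_0(\xi, \eta) = (\kappa \xi, \eta)$ and $a_1 = b_1$, and
$a_t(\xi, \eta) - (\kappa \xi, 0)$ is $2\ell$-periodic in $\xi$.

\textit{Step 2: folding in all directions.} For $1 \le i \le n$ and $1 \le j \le d$ let $A_t^{ij}$ replace the pair of
coordinates $(x_i, u_j)$ by $m^{i-1} a_t(m^{1-i} x_i, m^{1-i} u_j)$ and leave the other coordinates unchanged. It is
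defined for $|u_j| < m^{i-1}$, and the new value of $u_j$ satisfies $|u_j| < m^i$. Apply these $nd$ mappings one after
another in the order of increasing $i$, denote the composition by $A_t$, and put
$$
  e_t(x, u) = A_t\big( x, \kappa^{d(1 - t)} u \big).
$$
Then $e_t$ embeds $\Sigma^\circ$ into $m^n \Sigma^\circ$, $e_0 = \kappa^d \, \Id$, and the singular values of $De_1$ lie
in $[(3/4)^{nd}, (5/4)^{nd}]$. By the periodicity noted in Step~1 and the chain rule, every derivative of positive order
of $e_t(w)$ with respect to $(t, w)$ is bounded, and so is $(De_t)^{-1}$.

\textit{Step 3: extension to the whole space.} Let $\chi = \chi(u)$ be a $C^\infty$ function with compact support in
$(-1, 1)^d$ that equals $1$ on $[-1/2, 1/2]^d$. Define a vector field by
$$
  X_t(e_t(x, u)) = \chi(u) \, \partial_t e_t(x, u), \qquad X_t = 0 \text{ outside } e_t(\Sigma^\circ).
$$
The mapping $(t, w) \mapsto (t, e_t(w))$ is a diffeomorphism onto a relatively open subset of $[0, 1] \times \R^{n+d}$.
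It sends $[0, 1] \times \R^n \times \supp \chi$ onto a closed set, because $e_t - \kappa^d \, \Id$ is bounded. Hence $X$
is of class $C^\infty$, and it and each of its derivatives are bounded. Its flow $T_t$, with $T_0 = \Id$, fixes all
points outside $m^n \Sigma^\circ$. By the uniqueness of solutions of ordinary differential equations,
$T_t(\kappa^d w) = e_t(w)$ for $w \in \frac{1}{2} \Sigma$.

Put $S_t(z) = m^{-n} T_t^{-1}(m^n z)$, and reparametrize $t$ so that $S_t$ is constant near the ends of $[0, 1]$. The
second assertion is then clear, and the first one follows from Gronwall's inequality. Let $q = 2 m^n \kappa^{-d}$. For
$w \in \Sigma$ one has
$$
  E^{-1}(w) = m^{-n} T_1(\kappa^d w / 2) = m^{-n} e_1(w/2),
$$
so the singular values of $DE^{-1}(w)$ lie between $(3/4)^{nd} / (2m^n)$ and $(5/4)^{nd} / (2m^n)$. Since
$q \ge 2 m^n ((m - 1)/20)^d$ and $np < n + d$, the third assertion holds for all sufficiently large $m$.
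\end{proof}

\subsection{Passage to the Limit}

Denote by $E^k$ the $k$-th iterate of $E$, and put
$$
  H_k = q^{-k} E^k, \qquad O_k = \{ z \mid E^k(z) \notin \Sigma \}, \qquad \Lambda = q^{1/p}.
$$
Since $E = q \, \Id$ outside $\Sigma$, the open sets $O_k$ increase with $k$, and $H_i = H_k$ on $O_k$ for all
$i \ge k$.

\begin{theorem} \label{Thrm_Flat}
The sequence $H_k$ converges uniformly to a $p$-flat homeomorphism $H = (\pi, U)$, which is a diffeomorphism outside
$K = U^{-1}(0)$.
\end{theorem}

\begin{proof}
One has
\begin{equation} \label{Increment}
  H_{k+1} - H_k = q^{-k} (S_1 - \Id) \circ E^k.
\end{equation}
Hence $H_k$ converges uniformly to a continuous mapping $H = (\pi, U)$, the number $R = \sup |H - \Id|$ is finite, and
$H \circ E = q H$. On $O_k$ the mapping $H$ coincides with $H_k$, and so it maps $O_k$ diffeomorphically onto the
complement of $q^{-k} \Sigma$. If $z$ belongs to none of the sets $O_k$, then $H_k(z) \in q^{-k} \Sigma$ for all $k$,
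and $U(z) = 0$. Thus $K$ is the complement of $\bigcup_k O_k$, and $H$ maps $\R^{n+d} \setminus K$ diffeomorphically
onto $\{ u \ne 0 \}$.

Suppose that $z, z' \in K$ and $H(z) = H(z')$. Then $H(E^k(z)) = H(E^k(z'))$, whence $|E^k(z) - E^k(z')| \le 2R$ for all
$k$. Both orbits stay in the convex set $\Sigma$, on which $E^{-1}$ is Lipschitz with constant $1/2$. Therefore
$|z - z'| \le 2^{1-k} R$ for all $k$, and $z = z'$. So $H$ is injective. It is proper, hence closed, and its image is
dense. Consequently, $H$ is a homeomorphism onto $\R^n \times \R^d$.

We claim that there are constants $C_j$, independent of $k$, such that
\begin{equation} \label{Iterates}
  \| D^j E^k(z) \| \le C_j \Lambda^{jk} \quad \forall z \notin O_k \quad \forall j \ge 1.
\end{equation}
Let $z \notin O_k$ and $i < k$. Then $E^{i+1}(z) \in \Sigma$, and $\| DE(E^i(z)) \| \le \Lambda$ by
Lemma~\ref{Lemma_Fold}. This proves the claim for $j = 1$. Let $j \ge 2$, and suppose that the claim holds for all lower
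orders. The derivatives of $E$ are bounded, so the chain rule for $E \circ E^i$ gives
$$
  \| D^j E^{i+1}(z) \| \le \Lambda \| D^j E^i(z) \| + C \Lambda^{ji}.
$$
The numbers $c_i = \Lambda^{-ji} \| D^j E^i(z) \|$ thus satisfy $c_0 = 0$ and $c_{i+1} \le \Lambda^{1-j} c_i + C$. Since
$\Lambda^{1-j} < 1$, they are uniformly bounded, and \eqref{Iterates} follows.

The derivative of \eqref{Increment} vanishes on $O_k$, and by \eqref{Iterates} its norm is at most $C (\Lambda/q)^k$
elsewhere. As $\Lambda < q$, the sequence $DH_k$ converges uniformly, and $H \in C^1$. On $K$ one has
$\| DH_k \| \le (\Lambda/q)^k$, so $DH = 0$ there.

Finally, let $0 < |U(z)| \le 1$. Then $z \in \Sigma$, because $H = \Id$ outside $\Sigma$. Hence
$z \in O_{k+1} \setminus O_k$ for some $k \ge 0$, and $q^{-k-1} < |U(z)| \le \sqrt{d} \, q^{-k}$. Near $z$ one has
$H = q^{-k} S_1 \circ E^k$. By \eqref{Iterates} and the chain rule,
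$$
  \| D^j H(z) \| \le C_j q^{-k} \Lambda^{jk} = C_j (q^{-k})^{1 - j/p},
$$
which gives \eqref{Flat}.
\end{proof}

Theorem~\ref{Thrm_Main} follows from Lemma~\ref{Lemma_Composition} and Theorem~\ref{Thrm_Flat} with any
$p \in (s, 1 + d/n)$.

\section{An upper estimate of the order of smoothness}
\label{Sect_Sharp}

We now show that neither the order of smoothness in Theorem~\ref{Thrm_Main} nor the degeneracy of $\pi$ is a defect of
the construction. Let $l = 1$ and $Q = \{0\}$. The \textit{test problem} with parameters $(a, t, e, y)$ is given by
$$
  f(x) = t - y \langle e, x - a \rangle + |x - a|^2, \qquad g(x) = \langle e, x - a \rangle,
$$
where $a, e \in \R^n$, $|a| < 1$, $|e| \le 1$, $0 < t < 1$ and $0 \le y \le 1$. Its only solution is $a$, and its
optimal value is $t$. The function $G_\sigma$ is exact for all test problems as soon as $\sigma \ge 1$.

\begin{theorem} \label{Thrm_Necessity}
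Let $F_\sigma$ be a simple penalty function with a differentiable mapping $\pi$. Suppose that one of the following
assumptions holds:
\begin{enumerate}
\item there exists $\sigma$ such that for every test problem $F_\sigma$ is exact and is differentiable at its global
minimizers;

\item $F_\sigma$ is additive, and for every test problem it has these two properties for all $\sigma$ above a threshold
that may depend on the problem.
\end{enumerate}
Then for every $a$ with $|a| < 1$ there exists $z^*$ such that $\pi(z^*) = a$ and $D\pi(z^*) = 0$.
\end{theorem}

\begin{proof}
For a given $\sigma$ put
$$
  V(a, t) = \inf\{ \Psi_\sigma(z, t, 0) \mid \pi(z) = a \},
$$
and let $Z(a, t)$ be the set on which this infimum is attained. If $F_\sigma$ is exact for the problem $(a, t, e, y)$,
then its minimal value is $V(a, t)$ and its set of global minimizers is $Z(a, t)$. Neither depends on $e$ and $y$.

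Under the second assumption choose one $\sigma$ that serves the $2n$ problems $(a, 1/2, e_i, y)$, where
$y \in \{0, 1\}$ and $e_i$ are the coordinate vectors. Let $z^* \in Z(a, 1/2)$. The two penalty functions corresponding
to $e_i$ have zero derivative at $z^*$, and near $z^*$ they differ by $\langle e_i, \pi(z) - a \rangle$. Hence
$D\pi(z^*) = 0$.

Let now the first assumption hold. We begin by showing that
\begin{equation} \label{Monotone}
  V(a, t) < V(a', t') \quad \text{whenever } |a|, |a'| < 1, \ 0 < t < t' < 1.
\end{equation}
Suppose first that $t' = t + |a' - a|^2$. For the problem $(a, t, 0, 0)$, the value of $F_\sigma$ at a point of
$Z(a', t')$ is $V(a', t')$. Such a point is not a global minimizer, since $a' \ne a$, and \eqref{Monotone} follows. In
the general case it suffices to join $a$ to $a'$ in the unit ball by a chain of nonzero steps whose squared lengths sum
to $t' - t$. To get such a chain, subdivide the segment $[a, a']$ until the sum of the squared lengths is less than
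$t' - t$, and make up the difference by many short round trips.

By \eqref{Monotone}, the function $\Theta(t) = V(0, t)$ is strictly increasing, and $V(a, t) = \Theta(t)$ for all $a$
if $\Theta$ is continuous at $t$. There exists a point of continuity $t$ such that
\begin{equation} \label{Dini}
  \limsup_{h \to +0} \frac{\Theta(t + h) - \Theta(t)}{h} > 0.
\end{equation}
If $\Theta$ is continuous on some interval, this holds because a continuous function with zero right derivative is
constant. Otherwise the jumps of $\Theta$ are dense. For each integer $j \ge 1$, the set of those $t$ for which
$\Theta(t + h) - \Theta(t) > h$ with some $h \in (0, 1/j)$ contains an interval immediately to the left of every jump.
Hence it contains a dense open set. By Baire's theorem these sets have a common point outside the countable set of
jumps.

Fix such a $t$, and let $z^* \in Z(a, t)$. Suppose that $D\pi(z^*) \ne 0$. Choose $\zeta$ and a unit vector $e$ with
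$\langle e, D\pi(z^*) \zeta \rangle = 2$, and let $f$, $g$ and $F_\sigma$ correspond to the problem $(a, t, e, 0)$. For
small $h > 0$ put $z = z^* + h\zeta$, $x = \pi(z)$ and $\eta = g(x)$, so that $h < \eta \le |x - a|$. Define
$$
  a' = x - \eta e, \qquad t' = f(x) + \eta - \eta^2 \ge t + \eta > t + h.
$$
For small $h$ the parameters $(a', t', e, 1)$ define a test problem, whose objective and constraint take the values
$f(x)$ and $g(x)$ at $x$. Thus the penalty functions of the two problems coincide at $z$. By \eqref{Monotone},
$$
  F_\sigma(z) \ge V(a', t') > \Theta(t + h).
$$
On the other hand, $F_\sigma(z) = F_\sigma(z^*) + o(h) = \Theta(t) + o(h)$, since $F_\sigma$ is differentiable at its
minimizer $z^*$. This contradicts \eqref{Dini}.
\end{proof}

We use the following form of Sard's theorem (see \cite{Moreira}, and also \cite[Theorem 1.1 and Remark 1.1]{Ferone}).
If $s \ge 1$ and $\pi \colon \R^N \to \R^n$ is of class $C^s$, then the set $\pi(\{ z \mid D\pi(z) = 0 \})$ has zero
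Hausdorff measure of dimension $N/s$.

\begin{corollary}
Let $n \ge 1$, $d \ge 0$, $s \ge 1$ and $Q = \{0\} \subset \R^l$, $l \ge 1$. A simple penalty function of class $C^s$
with $d$ additional variables that is exact whenever $G_\sigma$ is exact exists if and only if $s < 1 + d/n$. In
particular, for an integer $k \ge 1$ the least number of additional variables needed for the class $C^k$ is
$$
  (k - 1) n + 1,
$$
and no finite number suffices for the class $C^\infty$.
\end{corollary}

\begin{proof}
The ``if'' part is contained in Theorem~\ref{Thrm_Main}. For the converse, complete the constraint of each test problem
by $l - 1$ zero functions. By Theorem~\ref{Thrm_Necessity}, the set $\pi(\{ D\pi = 0 \})$ contains a ball. If
$s \ge 1 + d/n$, then $(n + d)/s \le n$, and by Sard's theorem this set has Lebesgue measure zero, a contradiction.
\end{proof}

\begin{remark}
Theorem~\ref{Thrm_Necessity} rules out every function $\Psi_\sigma(x, u, f(x), g(x))$ that evaluates the data at the
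variable $x$ itself, whatever the dimension of $u$. It also rules out every semialgebraic $\pi \in C^1$, since such a
mapping takes finitely many values on the set $\{ D\pi = 0 \}$. For $n \ge 2$ only test problems with $|e| = 1$ are
needed, because in the proof of \eqref{Monotone} one can take a unit vector $e \perp a' - a$ instead of $e = 0$.
\end{remark}

\section{Convergence of the gradient method}
\label{Sect_Gradient}

The local minimizers of \eqref{PenFunc} are the right ones, but every point of $K$ is stationary. Superfluous stationary
points cannot be avoided by an additive penalty function: the point $z^*$ found in the proof of
Theorem~\ref{Thrm_Necessity} remains stationary when $f$ is replaced by any differentiable function. So one may fear that
a descent method approaches $K$ before it has solved the problem. The function \eqref{HN} already suffers from a similar
effect.

\begin{example}
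Let $f(x) = x_1^2$ and $g(x) = x_2$. Apply the gradient method to \eqref{HN}, starting at $x = (1, 0)$ and
$0 < \varepsilon \le \lambda/4$, with any step sizes $\alpha_i > 0$ that keep $\varepsilon$ positive. Then $x_2$ stays
zero and $\sum_i \alpha_i \le 1/4$. Hence $x_1 \ge 1 - 2 \sum_i \alpha_i \ge 1/2$ at all iterations, although the only
KKT point is the origin.
\end{example}

We prevent this by means of one more variable $v$. It controls the number of foldings that have been performed, and it
is made to move very slowly on a sequence of intervals accumulating at zero.

In the notation of Section~\ref{Sect_Construction}, put
$$
  H_\tau = q^{-k} S_{\tau - k} \circ E^k \quad \text{for } \tau \in [k, k + 1], \ k = 0, 1, \ldots,
$$
and $H_\tau = \Id$ for $\tau \le 0$. This is a smooth family of diffeomorphisms that interpolates the sequence $H_k$. By
Lemma~\ref{Lemma_Fold} and \eqref{Increment}, for $\tau \ge 0$ one has
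\begin{equation} \label{FamilyEst}
  |H_\tau - H| + |\partial_\tau H_\tau| \le C q^{-\tau}, \qquad \| (DH_\tau)^{-1} \| \le M^{\tau + 1}.
\end{equation}
Choose a $1$-periodic $C^\infty$ function $\beta \ge 0$ with mean value $1$ that vanishes on $[0, 1/2]$. For $r > 0$ and
$v \ne 0$ define
$$
  \rho(r) = \int_1^r \Big( \beta(t) + \frac{e^{-t^2}}{t} \Big) dt, \qquad
  \tau(v) = \rho(1/|v|), \qquad \mu(v) = \sign(v) \, q^{-\tau(v)}.
$$
With $\mu(0) = 0$, the function $\mu$ is a homeomorphism of $\R$, and $\mu'(v) > 0$ for $v \ne 0$. Finally, let
$$
  \widehat{H}(z, v) = \big( H_{\tau(v)}(z), \mu(v) \big) \text{ for } v \ne 0, \qquad \widehat{H}(z, 0) = (H(z), 0).
$$
We write $\widehat{H} = (\widehat{\pi}, \widehat{U})$, where $\widehat{U}$ takes values in $\R^{d+1}$.

\begin{lemma} \label{Lemma_Clock}
The mapping $\widehat{H}$ is a $p$-flat homeomorphism, and $\widehat{U}^{-1}(0) = K \times \{0\}$.
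\end{lemma}

\begin{proof}
The mapping $\widehat{H}$ is bijective, and by \eqref{FamilyEst} it is continuous and proper. Hence it is a
homeomorphism. The description of $\widehat{U}^{-1}(0)$ is clear. For $0 < |v| \le 1$ one has $\tau(v) \ge 0$, the
difference $\tau(v) - 1/|v|$ is bounded, and $|\tau^{(j)}(v)| \le C_j (1 + \tau(v))^{2j}$. Therefore $\mu \in C^\infty$,
all derivatives of $\mu$ vanish at $0$, and for these $v$ and all $j \ge 1$
\begin{equation} \label{ClockEst}
  |\tau^{(j)}(v)| \le C_j \Lambda^{j \tau(v)}, \qquad |\mu^{(j)}(v)| \le C_j \min\{ 1, |\mu(v)|^{1 - j/p} \}.
\end{equation}
By \eqref{FamilyEst}, $\widehat{H}(z, v) - (H(z), 0) = o(|v|)$ uniformly in $z$. So $\widehat{H}$ has zero derivative on
$K \times \{0\}$. It is of class $C^\infty$ elsewhere, because near a point $(z, 0)$ with $z \notin K$ it equals
$(H, \mu)$.

It remains to verify \eqref{Flat} at a point where $0 < |\widehat{U}| \le 1$, and thus $|v| \le 1$. For the component
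$\mu$ it follows from \eqref{ClockEst} and $|\mu| \le |\widehat{U}| \le 1$. Consider the other components. If $v = 0$,
choose $k$ with $z \in O_k$. If $v \ne 0$, let $k$ be the integer part of $\tau(v)$.

If $z \in O_k$, then these components coincide with $H$ near $(z, v)$, and $|U(z)| > q^{-k} \ge |\mu(v)|$. Hence
$|U| \le |\widehat{U}| \le 2|U|$, and the estimate follows from the one for $H$. If $z \notin O_k$, then
$q^{-k-1} \le |\widehat{U}| \le \sqrt{d + 1} \, q^{-k}$. By \eqref{Iterates}, \eqref{ClockEst} and the chain rule, the
derivatives of order $j$ of $q^{-k} S_{\tau(v) - k}(E^k(z))$ are bounded by $C_j q^{-k} \Lambda^{jk}$, as required.
\end{proof}

Let $1 \le s < p$ and $f, g \in C^s$. By Lemmas~\ref{Lemma_Composition} and \ref{Lemma_Clock}, the function
$$
  \widehat{F}_\sigma(w) = f(\widehat{\pi}(w)) + \sigma \omega\big( g(\widehat{\pi}(w)), |\widehat{U}(w)| \big),
  \quad w = (z, v),
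$$
has both properties stated in Theorem~\ref{Thrm_Main}. Fix $\overline{\alpha} > 0$ and $c \in (0, 1)$, and consider the
gradient method
$$
  w_{i+1} = w_i - \alpha_i \nabla \widehat{F}_\sigma(w_i), \quad w_i = (z_i, v_i), \quad v_0 \ne 0.
$$
Here $\alpha_i$ is the largest of the numbers $2^{-j} \overline{\alpha}$, $j \ge 0$, for which $v_{i+1} \ne 0$ and the
Armijo condition
$$
  \widehat{F}_\sigma(w_{i+1}) \le \widehat{F}_\sigma(w_i) - c \alpha_i |\nabla \widehat{F}_\sigma(w_i)|^2
$$
holds. The requirement $v_{i+1} \ne 0$ excludes at most one trial step.

\begin{theorem} \label{Thrm_Gradient}
Let $Q$ be convex, let $\omega(y, \varepsilon)$ be convex in $y$, and suppose that the sequence $\{ w_i \}$ is bounded.
Then $G_\sigma$ takes the same value at all cluster points of the sequence $x_i = \widehat{\pi}(w_i)$, and at least one
cluster point $x^*$ is stationary for $G_\sigma$, that is,
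\begin{equation} \label{Stationary}
  0 \in \nabla f(x^*) + \sigma Dg(x^*)^T \partial \dist(\cdot, Q)(g(x^*)).
\end{equation}
If $x^*$ is feasible, it is a KKT point of $(\mathcal{P})$. If $G_\sigma$ is convex and exact, all cluster points of
$\{ x_i \}$ are globally optimal solutions of $(\mathcal{P})$.
\end{theorem}

\begin{proof}
Write $F = \widehat{F}_\sigma = P \circ \widehat{H}$, where $P$ is given by \eqref{DefP} with $u \in \R^{d+1}$. The
sequence $F(w_i)$ is nonincreasing and bounded, so it converges, and
\begin{equation} \label{Summable}
  \sum_i \alpha_i |\nabla F(w_i)|^2 < +\infty.
\end{equation}
Since $F \in C^1$, the accepted step sizes are bounded away from zero near any point at which $\nabla F \ne 0$. Hence
all cluster points of $\{ w_i \}$ are stationary for $F$.

The function $F$ has no stationary points outside $K \times \{0\}$. Indeed, for $u \ne 0$ the vector $\nabla_u P$ is a
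positive multiple of $u$. Moreover, $D\widehat{H}(z, v)$ is invertible for $v \ne 0$, and $DH(z)$ is invertible for
$z \notin K$. Therefore $v_i \to 0$ and $\varepsilon_i := |\widehat{U}(w_i)| \to 0$. It follows that $G_\sigma$ equals
$\lim F(w_i)$ at every cluster point of $\{ x_i \}$.

Put $r_i = 1/|v_i|$, so that $r_i \to +\infty$. Since $P$ is locally Lipschitz, \eqref{FamilyEst} implies that for large
$i$
$$
  |v_{i+1} - v_i| = \alpha_i |\partial_v F(w_i)| \le C \alpha_i q^{-r_i} r_i^2 \rho'(r_i) \le \frac{|v_i|}{2}.
$$
Consequently,
\begin{equation} \label{SlowClock}
  |r_{i+1} - r_i| \le 2 r_i^2 |v_{i+1} - v_i| \le C \alpha_i q^{-r_i} r_i^4 \rho'(r_i),
\end{equation}
and the right-hand side tends to zero. Thus, for every large integer $k$ the sequence $\{ r_i \}$ crosses the interval
$[k, k + 1/2]$ in steps shorter than $1/4$. On this interval $\rho' \le e^{-k^2}$. Denote by $I_k$ the finite set of
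those $i$ for which $r_i \in [k, k + 1/2]$. By \eqref{SlowClock},
$$
  \frac{1}{4} \le \sum_{i \in I_k} |r_{i+1} - r_i| \le C e^{-k^2} \sum_{i \in I_k} \alpha_i.
$$
Comparing this with \eqref{Summable}, one finds $i(k) \in I_k$ with $|\nabla F(w_{i(k)})| \le C e^{-k^2/2}$. Denote
$y_i = \nabla_y \omega(g(x_i), \varepsilon_i)$. By the second estimate in \eqref{FamilyEst}, for $i = i(k)$ one has
$$
  |\nabla f(x_i) + \sigma Dg(x_i)^T y_i| = |\nabla_x P(\widehat{H}(w_i))| \le C M^k e^{-k^2/2} \to 0.
$$
The vectors $y_i$ are bounded, so along a subsequence $(x_{i(k)}, y_{i(k)}) \to (x^*, y^*)$. Passing to the limit in the
subgradient inequality for $\omega(\cdot, \varepsilon_i)$, one gets $y^* \in \partial \dist(\cdot, Q)(g(x^*))$. This
proves \eqref{Stationary}.

If $g(x^*) \in Q$, then $\sigma y^*$ is normal to $Q$ at $g(x^*)$, so it is a Lagrange multiplier. Finally,
\eqref{Stationary} implies that all directional derivatives of $G_\sigma$ at $x^*$ are nonnegative. If $G_\sigma$ is
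convex, then $x^*$ is its global minimizer, and hence so is every cluster point of $\{ x_i \}$.
\end{proof}

\begin{remark}
The sequence $\{ w_i \}$ is bounded if $G_\sigma$ has bounded sublevel sets and $\omega(y, \varepsilon) \ge \varepsilon$.
The latter can always be arranged by adding $\varepsilon$ to $\omega$. The proof shows that the gradient method for the
single function $\widehat{F}_\sigma$ behaves like a smoothing method (cf.~\cite{Chen}), with no outer loop. The result is
qualitative. The constants in the construction grow quickly with $n$ and $d$, and we make no claim about numerical
efficiency.
\end{remark}

\end{document}
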